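# Collapse and Anchoring in Schedule-Free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-free optimizers are meant to return a good model at every step. Apte et al. found that this fails in long runs unless weight decay acts on the fast iterate $Z$ instead of the gradient point $Y$. We prove that the two placements have opposite long-run behavior, and that parameter symmetry causes the difference.

With decay at $Y$, all iterates stay bounded. Yet if the gradient noise has a Gaussian component of any positive variance, every part of the returned weights whose sign can be flipped by a symmetry tends to zero almost surely. The minibatch sequence is arbitrary, and the loss need only be smooth and symmetric. For a bias-free transformer trained by SF-AdamW or SF-NorMuon, the returned model converges to uniform guessing. For polar updates and rotation symmetries, the collapse takes $O(\eta^{-2})$ steps.

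Decay at $Z$ adds a restoring force toward the returned weights. For polar updates with Gaussian noise, this preserves minimizers for nearly exponentially many steps in $1/\eta$. When the force exceeds the negative curvature, we obtain an almost sure last-iterate guarantee on nonconvex losses with all hyperparameters fixed.

## 1 Introduction

A schedule-free (SF) method [2] runs a base optimizer at a constant learning rate and returns an average of its iterates:

$$
Y_t=\beta X_t+(1-\beta)Z_t,\qquad Z_{t+1}=Z_t-\eta U_t-\eta\lambda\,(Y_t\text{ or }Z_t),\qquad X_{t+1}=\frac{tX_t+Z_{t+1}}{t+1}. \tag{1}
$$

The direction $U_t$ is computed from stochastic gradients at $Y_t$, and $X_t$ is the returned model. For open-ended training, one fixed configuration should keep $X_t$ good indefinitely.

Experiments show that it may not. Apte et al. [1] report that the validation loss of SF-AdamW and SF-NorMuon eventually rises under the standard decay at $Y$, and that decay at $Z$ prevents the rise. They explain this through weight norms: they prove boundedness for decay at $Z$, and note that the same estimate diverges for decay at $Y$. Defazio [3] observes shrinking norms of $X$ and $Y$, and relates them to averaging points on a sphere. Both [3] and [4] improve long runs by increasing $\beta$.

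Existing theory does not account for this behavior. The guarantee for $X_t$ in [2] requires convexity. The nonconvex rates in [1, 6] concern the points $Y_t$, and in the stochastic case they tune $\eta$ to the horizon. The analysis in [5] modifies the algorithm. Chae and Kim [6] give numerical evidence that $X_t$ can have worse rates than $Y_t$. We ask:

<p align="center"><i>What does a schedule-free optimizer return if it is never stopped, and why does the answer depend on where weight decay acts?</i></p>

Our results are as follows.

- **Decay at $Y$ does not make the weights blow up.** All three sequences are bounded uniformly in $t$ and $\eta$ (Lemma 3.1).
- **Decay at $Y$ erases the returned model.** Theorem 3.1 proves collapse with an explicit rate, without assuming ergodicity or stationary data. For the type of transformer used in [1], the validation loss tends to the logarithm of the vocabulary size (Corollary 3.1).
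- **Decay at $Z$ prevents the collapse.** Theorems 4.1 and 4.2 hold over an infinite horizon under a condition on $\beta$. Theorem 4.3 holds for every $\beta\in(0,1)$ over a nearly exponential horizon. Corollary 4.1 separates the two placements at identical hyperparameters.

Earlier work shows that strong noise or regularization can attract the training iterates themselves to symmetric parameters [9, 10]. Here the noise and the decay can be arbitrarily weak, and it is the average that collapses.

The proof adapts the relative-entropy form [12] of the Mermin–Wagner argument [11], with training time as the lattice. The case of a discrete symmetry parallels the absence of phase transitions in one dimension [13]. Attraction to an average is known to break symmetry in self-interacting diffusions [14], and it is built into elastic averaging SGD [15]. Our analysis of decay at $Z$ draws on two-time-scale approximation [16], the constant-step bias expansion of [17], and the convex-conjugate description of Muon in [18].

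## 2 Schedule-Free Optimization with Weight Decay

The parameters form a tuple of matrices with Frobenius norm $\|\cdot\|$. Given minibatch losses $\ell_t$, set

$$
G_t=\nabla\ell_t(Y_t)+\sigma\xi_t,\qquad M_t=\mu M_{t-1}+(1-\mu)G_t,\qquad U_t=\mathcal U_t(M_{t_0},\dots,M_t). \tag{2}
$$

Throughout, $\beta,\mu\in[0,1)$ and $\eta,\lambda>0$ satisfy $\eta\lambda\le1/2$. The run begins at time $t_0\ge1$ with $X_{t_0}=Z_{t_0}=W_0$ and zero buffers. The usual choice is $t_0=1$. A larger $t_0$ describes resuming from a checkpoint without resetting the averaging clock.

**Assumption 2.1 (Bounded directions).** The maps $\mathcal U_t$ are measurable and $\|\mathcal U_t\|\le\bar p$.

**Assumption 2.2 (Smoothness and noise).** On each ball, the gradients $\nabla\ell_t$ have a common deterministic Lipschitz constant. The $\xi_t$ are i.i.d. standard Gaussian and independent of the sequence $(\ell_t)$, and $\sigma>0$.

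Assumption 2.1 covers the three updates in [1], each applied matrix by matrix:

- *Polar:* $U_t=\operatorname{polar}(M_t)$.
- *NorMuon:* divide each row of $\operatorname{polar}(M_t)$ by $\sqrt{v_t}+\epsilon$, where $v_t$ is an exponential average of that row's mean square and $\epsilon>0$. Then rescale to a fixed Frobenius norm.
- *AdamW:* $\mu=0$ and $U_t=G_t/(\sqrt{v_t}+\epsilon)$ entrywise, where $v_t$ is an exponential average of $G_t^{\odot2}$.

Put $\gamma=(1-\beta)\eta\lambda$. Eliminating $Z$ from (1), as in [7, 8], gives

$$
X_{t+1}-X_t=\frac{Y_{t+1}-X_{t+1}}{(1-\beta)t}, \tag{3}
$$

$$
Y_{t+1}=(1-\gamma)Y_t-\frac\gamma\lambda U_t+\beta(X_{t+1}-X_t)-
\begin{cases}0&\text{for decay at }Y,\\ \beta\eta\lambda\,(Y_t-X_t)&\text{for decay at }Z.\end{cases} \tag{4}
$$

With decay at $Y$, the influence of $X$ on $Y$ fades like $1/t$. Nothing then stops $Y$ from wandering among equivalent copies of the same network, and these copies cancel in the average. With decay at $Z$, a force of constant strength anchors $Y$ to $X$.

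## 3 Collapse under Weight Decay at the Gradient Point

This section concerns decay at $Y$. For an orthogonal projection $\Pi$, let $p>0$ bound $\|\Pi\mathcal U_t\|$, and define

$$
R=\max\{\|\Pi W_0\|,\,p/\lambda\},\qquad B=3R(1-\beta)^{-3/2}.
$$

**Lemma 3.1 (Bounded iterates).** For every input sequence and every $t$,

$$
\|\Pi X_t\|\le B,\qquad \|\Pi Y_t\|\le B,\qquad \|\Pi Z_t\|\le 2B/(1-\beta).
$$

Take $\Pi=I$. The divergence of the estimate in [1, Remark 2] is thus an artifact of the triangle inequality. The failure has a different source.

**Assumption 3.1 (Symmetry).** There is an orthogonal projection $\Pi$ of rank $d\ge1$ and a group $\mathcal G$ of one of two types:

- *sign:* $\mathcal G=\{I,S\}$, where $S=I-2\Pi$;
- *rotation:* $\mathcal G=\{e^{\theta A}:\theta\in\mathbb R\}$, where $A^\top=-A$ and $A^2=-\Pi$, so that $e^{\pi A}=S$.

For all $O,O_{t_0},\dots,O_t\in\mathcal G$,

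$$
\ell_t(Oy)=\ell_t(y),\qquad \mathcal U_t(O_{t_0}M_{t_0},\dots,O_tM_t)=O_t\,\mathcal U_t(M_{t_0},\dots,M_t). \tag{5}
$$

All three updates satisfy the second identity for sign changes of rows, columns or whole matrices, since their second-moment buffers ignore signs. It also holds for left and right rotations of matrices that use the polar update.

Let $B^\perp$ be the bound of Lemma 3.1 for $I-\Pi$. Let $L$ be the gradient Lipschitz constant on

$$
\mathcal D=\{y:\|\Pi y\|\le B,\ \|(I-\Pi)y\|\le B^\perp\}.
$$

The following two quantities do not depend on $\eta$:

$$
\Lambda=\frac{LB}\sigma,\qquad D=\frac{\Lambda+\sqrt d}{1-\mu}.
$$

**Theorem 3.1 (Collapse of the returned iterate).** Under Assumptions 2.1, 2.2 and 3.1, decay at $Y$ gives $\Pi X_t\to0$ almost surely. Moreover, for all $t\ge t_0$,

$$
\mathbb E\|\Pi X_t\|\le\frac{CB}{1-\beta}\sqrt{\frac{T_*}t}+\frac{Bt_0}t,
\qquad
T_*=\begin{cases}(1+\Lambda)^2\gamma^{-2}+D^2&\text{(rotation)},\\[2pt] \exp\!\big(C[(1+\Lambda)^2\gamma^{-1}+D^2]\big)&\text{(sign)},\end{cases}
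$$

where $C$ is an absolute constant.

The method therefore has an implicit horizon, which no fixed choice of $\eta$, $\lambda$, $\mu$ and $\beta<1$ removes. The case $\beta=0$ is uniform weight averaging of a constant-learning-rate run.

Consider a pre-norm transformer with tied embeddings, rotary attention and squared-ReLU MLPs. Assume it has no biases or normalization gains, and that each RMSNorm has a positive stabilizer. Let $N_{\rm voc}$ be its vocabulary size.

**Corollary 3.1 (Transformers return to uniform guessing).** Train this network by (1)–(2) with decay at $Y$ and $\sigma>0$, on any sequence of minibatches of bounded context length.

1. With the polar, NorMuon or AdamW update, the validation cross-entropy satisfies $\mathcal L(X_t)\to\log N_{\rm voc}$ almost surely.
2. With the polar update on every matrix, even width and $t_0=1$,
$$\mathbb E\,|\mathcal L(X_t)-\log N_{\rm voc}|\le \frac{C'}{\eta\sqrt t},$$
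where $C'$ is independent of $\eta$ and $t$.

*Proof.* There are finitely many input sequences, and each gives a locally Lipschitz gradient. So Assumption 2.2 holds.

Negate every matrix. The residual stream changes sign, while the queries, keys, values, MLP preactivations and logits stay the same. This is a sign symmetry with $\Pi=I$. For even width, rotating the residual stream by the same angle in each coordinate pair is a rotation symmetry with $\Pi=I$.

The final normalization bounds every logit by $\sqrt{\text{width}}\,\|X_t\|$. Hence $|\mathcal L(X_t)-\log N_{\rm voc}|\le2\sqrt{\text{width}}\,\|X_t\|$, and Theorem 3.1 applies. ∎

Polynomial-time collapse also occurs when the embeddings use AdamW. Rotate two rows of a head's value matrix together with the matching columns of the output matrix. If these two matrices use polar updates, the rotation case applies with $p=2$. Their returned weights then vanish on the time scale $\eta^{-2}$.

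## 4 Stability under Weight Decay at the Fast Iterate

We now use decay at $Z$, with $\beta\in(0,1)$ and the polar or NorMuon update. The $\ell_t$ are i.i.d. and $C^3$, with derivatives up to order three uniformly bounded on bounded sets. We start in $\mathcal K=\{w:\|w\|\le\bar p/\lambda\}$, which then contains all iterates. Constants $c,C$ may depend on the problem and on $\beta,\mu,\lambda,\sigma$, but not on $\eta$, $t$ or $t_0$.

### 4.1 The limiting flow

Let $\Psi(y)$ be the long-run mean of $U_t$ when every gradient is evaluated at $y$. Lemma B.1 shows that $\Psi$ exists and is $C^2$. The base optimizer has mean field and equilibria

$$
b(w)=-w-\Psi(w)/\lambda,\qquad \mathcal E=\{w:b(w)=0\}.
$$

If $X$ is held at $x$, the mean field of $Z$ is

$$
v_x(z)=-z-\Psi(\beta x+(1-\beta)z)/\lambda .
$$

**Assumption 4.1 (Anchoring).** For each $x\in\mathcal K$, the flow of $v_x$ has an equilibrium $z(x)$ that attracts all of $\mathcal K$. The eigenvalues of $Dv_x(z(x))$ have negative real parts.

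By contraction, this holds whenever $(1-\beta)\operatorname{Lip}_{\mathcal K}(\Psi)<\lambda$. It therefore holds for all $\beta$ close enough to one.

Put $u(x)=z(x)-x$ and $y(x)=\beta x+(1-\beta)z(x)$. Then

$$
y(x)=x+\tfrac{1-\beta}\beta\,b(y(x)),\qquad u(x)=b(y(x))/\beta .
$$

So $u$ is an implicit step of the base mean field. It vanishes exactly on $\mathcal E$, and $u=b+O(1-\beta)$.

**Theorem 4.1 (Barriers hold for all time).** Under Assumption 4.1 there is a constant $C$ such that the following holds for all small $\eta$, with $\delta=C\eta\log^{3/2}(1/\eta)$. Let $V\in C^2(\mathcal K)$ and $a<a'$ satisfy

$$
\langle\nabla V,u\rangle+\delta\|\nabla V\|<0\quad\text{on }\{a\le V\le a'\}. \tag{6}
$$

1. Almost surely, $\limsup_t V(X_t)\le a$ or $\liminf_t V(X_t)\ge a'$.
2. If $V(W_0)\le a$, then with probability at least $1-C't_0^{-1/2}$ we have $V(X_t)<a'$ for every $t\ge t_0$, and $\limsup_tV(X_t)\le a$.

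Here $C'$ may depend on $\eta,V,a,a'$, but not on $t_0$.

In particular, any band on which $V$ strictly decreases along the base mean field is a permanent barrier for SF-NorMuon, once $1-\beta$ and $\eta$ are small.

### 4.2 Convergence of spectral descent

Now take the polar update and $\ell_t=f\in C^\infty$. Write $\|\cdot\|_*$ for the sum of the nuclear norms, and define

$$
\psi(g)=\mathbb E\Big\|g+\sigma\sqrt{\tfrac{1-\mu}{1+\mu}}\,\xi\Big\|_*,\qquad
h(w)=\frac{\psi^*(-\lambda w)+\psi(0)}\lambda,\qquad F=f+h .
$$

Here $\psi^*$ is the convex conjugate. The domain of $h$ is the set $\Omega$ where every matrix has spectral norm below $1/\lambda$.

We have $0\le h\le\psi(0)/\lambda=O(\sigma/\lambda)$, so $h$ is a smoothed spectral-norm constraint. The critical set of $F$ is exactly $\mathcal E$, and $F$ attains its minimum $F^\star$. Let $K=\sup\|\nabla^2\psi\|_{\rm op}$, which is finite. Choose $\rho\ge0$ with $\nabla^2f\succeq-\rho I$ on $\mathcal K$.

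**Theorem 4.2 (Last iterate with fixed hyperparameters).** Suppose $(1-\beta)\rho K<\lambda$ and $W_0\in\Omega$. For every $\varepsilon>0$ and all sufficiently small $\eta$:

1. Almost surely, $\limsup_t\operatorname{dist}(X_t,\mathcal E)\le\varepsilon$.
2. With probability at least $1-C't_0^{-1/2}$, $\limsup_tF(X_t)\le F(W_0)+\varepsilon$.
3. Suppose also that $F$ has no critical value in $(F^\star,a']$ for some $a'>F(W_0)$, and that $F-F^\star\le C\|\nabla F\|^2$ near its minimizers. Then, with probability at least $1-C't_0^{-1/2}$,
$$\limsup_tF(X_t)-F^\star\le C\eta^2\log^3(1/\eta).$$

As before, $C'$ may depend on $\eta$ but not on $t_0$. Part 3 allows curved manifolds of minimizers, such as symmetry orbits.

Near minimizers, the curvature condition can be dropped for a very long time.

**Theorem 4.3 (Retention for every $\beta\in(0,1)$).** Let $\mathcal M\subset\Omega$ be a compact set of local minimizers on which $F$ is constant, with no other critical points in some neighborhood. For every $\varepsilon>0$ there are $c,C>0$ such that, if $\eta\le c$, $t_0\ge C/\eta$ and $\operatorname{dist}(W_0,\mathcal M)\le c$, then for all $T\ge1$,

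$$
\mathbb P\big(\operatorname{dist}(X_t,\mathcal M)\le\varepsilon\text{ for }t_0\le t\le t_0+T\big)\ge1-T\exp\!\Big(-\frac c{\eta\log(1/\eta)}\Big).
$$

Combining these theorems with Theorem 3.1 gives the separation.

**Corollary 4.1.** Let $f$ be smooth and even. Compare two runs that differ only in the location of weight decay.

1. Suppose $(1-\beta)\rho K<\lambda$ and $F(W_0)+\varepsilon<f(0)$. Take $\eta$ small and then $t_0$ large. Decay at $Y$ gives $f(X_t)\to f(0)$ almost surely. Decay at $Z$ gives $\limsup_t f(X_t)\le F(W_0)+\varepsilon$ with probability at least $0.99$.
2. Suppose there is a rotation symmetry with $\Pi=I$. Take the setting of Theorem 4.3 with $t_0=\lceil C/\eta\rceil$ and $\eta$ small. Decay at $Y$ gives $\mathbb E\|X_t\|\le\varepsilon$ after $O(\eta^{-2})$ steps. With probability at least $0.99$, decay at $Z$ keeps $X_t$ within $\varepsilon$ of $\mathcal M$ for $\exp(c'/(\eta\log(1/\eta)))$ steps, for some $c'>0$.

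An example is the two-layer loss $f(W_1,W_2)=\frac12\|W_2W_1-W^\circ\|^2$ with $W^\circ\ne0$ and even inner dimension. Here $F$ is analytic, so $\mathcal M=\arg\min F$ qualifies by the Łojasiewicz inequality. For small $\sigma$ we have $F^\star<f(0)$, so $\mathcal M$ excludes the origin.

## 5 Limitations

The Gaussian component is essential to our proof of collapse. Minibatch gradients of an invariant loss are orthogonal to its symmetry orbits, and we do not cover minibatch noise alone. We report no experiments, and we do not claim that $T_*$ predicts the onset time seen in [1].

We omit warmup and Adam's bias correction, use common hyperparameters across matrices, and do not treat $\lambda=0$. Theorems 4.2 and 4.3 require purely Gaussian noise and concern the regularized objective $F$. Theorem 4.1 allows minibatch noise and NorMuon, but needs a Lyapunov function as input. Matching cosine-scheduled NorMuon at finite horizons remains open.

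## 6 Conclusion

Bounded iterates are not enough for anytime training. On a symmetric network with nondegenerate noise, decay at $Y$ lets the optimizer forget which copy of the network it has been averaging, and the returned model collapses. Decay at $Z$ ties the gradient point to the existing average. This link can keep the returned model good over an infinite horizon.

---

# Technical Appendices

- Appendix A proves Lemma 3.1 and Theorem 3.1.
- Appendix B proves Theorems 4.1–4.3.

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality, $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$. We also use the chain rule in the following form. If two sequences have Gaussian conditional laws with covariance $\varsigma^2I$, and their conditional means are at distance $\varsigma\delta_t$, then $\mathrm{KL}=\frac12\sum_t\mathbb E\delta_t^2$.

## A Weight Decay at $Y$

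### A.1 Proof of Lemma 3.1

The recursions commute with $\Pi$, so we omit it. Set $X_{t_0-1}=W_0$. Since $Z_t=X_t+(t-1)(X_t-X_{t-1})$,

$$
2\langle X_t,Z_t\rangle\ge\|X_t\|^2+t\|X_t\|^2-(t-1)\|X_{t-1}\|^2 .
$$

Expanding the update and using $2\eta\lambda\le1$ gives

$$
\|Z_{t+1}\|^2\le\|Z_t\|^2+\eta\lambda\big(-2\langle Y_t,Z_t\rangle+2R\|Z_t\|+\|Y_t\|^2+R^2\big).
$$

Also $\|Y_t\|^2\le\beta\|X_t\|^2+(1-\beta)\|Z_t\|^2$. Hence $E_t=\|Z_t\|^2+\eta\lambda\beta(t-1)\|X_{t-1}\|^2$ satisfies

$$
E_{t+1}-E_t\le\eta\lambda\big(-(1-\beta)\|Z_t\|^2+2R\|Z_t\|+R^2\big)\le\frac{2\eta\lambda R^2}{1-\beta}.
$$

It follows that $\|Z_t\|^2\le R^2\big(1+2\eta\lambda(t-1)/(1-\beta)\big)$. This is at most $B^2$ for $t\le\bar t+1$, where $\bar t=4/((1-\beta)\gamma)$. By convexity, $\|X_t\|,\|Y_t\|\le B$ in that range.

Now let $t\ge\bar t$ and $\|X_t\|,\|Y_t\|\le B$. Suppose $y=\|Y_{t+1}\|>B$. By (3), $X_{t+1}$ is a convex combination of $X_t$ and $Y_{t+1}$, so $\|X_{t+1}\|\le y$. Then (3), (4) and $R\le B/2$ give

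$$
y\le(1-\gamma)B+\gamma B/2+\gamma y/2 .
$$

This forces $y\le B$, a contradiction. The bounds on $X$ and $Y$ follow by induction, and $Z_t=(Y_t-\beta X_t)/(1-\beta)$ gives the last bound. ∎

### A.2 Cancellation for the base optimizer

Condition on the whole sequence $(\ell_t)$. Given the earlier momenta, $M_t$ is Gaussian with covariance $\varsigma^2I$, where $\varsigma=(1-\mu)\sigma$. Its mean is $\mu M_{t-1}+(1-\mu)\nabla\ell_t(Y_t)$.

By (5), $2\Pi\nabla\ell_t(y)=\nabla\ell_t(y)-\nabla\ell_t(Sy)$. Thus $\|\Pi\nabla\ell_t\|\le LB$ on $\mathcal D$. With $r=LB+\sigma\sqrt d=\varsigma D$,

$$
\big(\mathbb E[\|\Pi M_t\|^2\mid M_{<t}]\big)^{1/2}\le\mu\|\Pi M_{t-1}\|+(1-\mu)r. \tag{7}
$$

Fix $k\ge t_0$. Define an *auxiliary process* that agrees with the algorithm through $M_k$ and $Y_{k+1}$, and afterwards uses

$$
\Pi Y_{t+1}=(1-\gamma)\Pi Y_t-\tfrac\gamma\lambda\Pi U_t\qquad(t>k). \tag{8}
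$$

Its $(I-\Pi)$ components still follow (1). Its gradient points remain in $\mathcal D$, so (7) still holds.

**Lemma A.1 (Diffusive cancellation).** For the auxiliary process and every $k'>k$,

$$
\mathbb E\Big\|\sum_{k<t\le k'}\Pi U_t\Big\|^2\le Cp^2T_*(k'-k).
$$

*Proof.* For $k\le j\le k'$, put

$$
\Phi_j=\mathbb E\Big[\sum_{j<t\le k'}\Pi U_t\Bigm|M_{\le j}\Big].
$$

The Gaussian transition kernels define $\Phi_j$ for every history. Let

$$
\kappa=\frac{2p}{(1-\mu)r},\qquad H=\sup_{j,\,M_{\le j}}\big(\|\Phi_j\|-\kappa\|\Pi M_j\|\big).
$$

Then $0\le H\le p(k'-k)$. We show that $H\le CpT_*$.

**Large momentum.** If $j<k'$ and $\|\Pi M_j\|>2r$, one step and (7) give

$$
\|\Phi_j\|\le p+H+\kappa\big(\mu\|\Pi M_j\|+(1-\mu)r\big)\le H-p+\kappa\|\Pi M_j\|. \tag{9}
$$

**Transforming the future.** Now fix a history with $\|\Pi M_j\|\le2r$. By (7), each later $\Pi M_t$ has conditional $L^2$ norm at most $2r$.

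Let $n\ge1$, to be chosen below, and put $J=j+n$. If $J\ge k'$, then $\|\Phi_j\|\le pn$. Otherwise, choose deterministic $O_t\in\mathcal G$ with $O_t=I$ for $t\le j$ and $O_t=S$ for $t\ge J$. Let $P$ be the conditional law of the future momenta, and let $Q$ be the law of $\widetilde M_t=O_tM_t$.

By (5), the transformed directions are $\widetilde U_t=O_tU_t$. Let $\widetilde Y_t$ be the gradient point computed from them, and put $e_t=\widetilde Y_t-O_tY_t$. The $(I-\Pi)$ components are unchanged, so (8) gives

$$
e_j=0,\qquad e_{t+1}=(1-\gamma)e_t+(O_t-O_{t+1})Y_{t+1}. \tag{10}
$$

At the history $\widetilde M_{<t}$, the conditional means of $P$ and $Q$ differ by

$$
\mu(O_{t-1}-O_t)M_{t-1}+(1-\mu)\big(\nabla\ell_t(\widetilde Y_t)-\nabla\ell_t(O_tY_t)\big).
$$

Writing its norm as $\varsigma\delta_t$, we have

$$
\delta_t\le\frac{\|(O_t-O_{t-1})M_{t-1}\|}\varsigma+\frac L\sigma\|e_t\|. \tag{11}
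$$

For $t>J$ the first term vanishes, and (10) gives deterministic bounds $\delta_t\le\bar\delta_t$. Put $\tau=\sum_{t>J}\bar\delta_t$. Let $\omega$ be the total variation distance between $P$ and $Q$ up to time $J$.

**Comparing the two laws.** The sum $\phi=\sum_{J<t\le k'}\Pi U_t$ changes sign under the transformation, because $\Pi S=-\Pi$. Hence

$$
2\,\mathbb E_P\phi=(\mathbb E_P\Phi_J-\mathbb E_Q\Phi_J)-\mathbb E_Q(\phi-\Phi_J).
$$

Since $\|\Phi_J\|\le H+\kappa\|\Pi M_J\|$, the first term has norm at most $2\omega H+4\kappa r$.

For the second term, let $P_t,Q_t$ be the one-step kernels. Since $\Phi_{t-1}=P_t[\Pi U_t+\Phi_t]$, telescoping gives

$$
\mathbb E_Q(\phi-\Phi_J)=\sum_{J<t\le k'}\mathbb E_Q\big[(Q_t-P_t)[\Pi U_t+\Phi_t]\big].
$$

Interpolate linearly between the two Gaussian means. The derivative of the log-density along this segment has $L^2$ norm $\delta_t$, and every intermediate Gaussian satisfies (7). By Cauchy–Schwarz, the $t$-th summand has norm at most $\bar\delta_t(p+H+2\kappa r)$.

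If $\tau\le1$, these estimates and $\kappa r\le2pD$ yield

$$
\|\Phi_j\|\le(\omega+\tau/2)H+p(n+7D). \tag{12}
$$

It remains to arrange $\omega+\tau/2\le q<1$ uniformly over histories.

**Rotation symmetry.** Take $O_t=\exp(\pi(t-j)A/n)$ for $j\le t\le J$. Then $\|(O_{t+1}-O_t)y\|\le\frac\pi n\|\Pi y\|$. By (10), $\|e_t\|\le\pi B/(n\gamma)$ up to time $J$, and afterwards $e_t$ contracts by $1-\gamma$ per step. By (11), the relative entropy up to time $J$ and the tail satisfy

$$
\mathrm{KL}(Q\|P)\le\frac{\pi^2}{2n}\Big(2D+\frac\Lambda\gamma\Big)^2,\qquad\tau\le\frac{\pi\Lambda}{n\gamma^2}.
$$

With $n=\lceil CT_*\rceil$ we get $\tau\le1/2$ and, by Pinsker's inequality, $\omega\le1/4$. So we may take $q=1/2$.

**Sign symmetry.** Take $O_t=S$ for all $t>j$. Then $\delta_{j+1}\le4D+2\Lambda$, and $\delta_t\le2\Lambda(1-\gamma)^{t-j-1}$ for $t>j+1$. Therefore

$$
\mathrm{KL}(Q\|P)\le\Xi:=16D^2+\frac{4\Lambda^2}\gamma,\qquad\tau\le\frac{2\Lambda e^{-\gamma n}}\gamma .
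$$

The Bretagnolle–Huber inequality gives $\omega\le1-e^{-\Xi}/2$. The choice $n=\lceil(\Xi+\log(1+4\Lambda/\gamma))/\gamma\rceil$ gives $\tau\le e^{-\Xi}/2$. So we may take $q=1-e^{-\Xi}/4$.

**Closing the bound.** By (9) and (12),

$$
H\le\max\{0,\ H-p,\ qH+p(n+7D)\}.
$$

Since $H$ is finite, $H\le p(n+7D)/(1-q)\le CpT_*$ in both cases.

Finally, (7) and the zero initial buffer give $\mathbb E\|\Pi M_t\|\le r$. Thus

$$
\mathbb E\Big\|\sum_{k<t\le k'}\Pi U_t\Big\|^2=\sum_{k<t\le k'}\mathbb E\big[\|\Pi U_t\|^2+2\langle\Pi U_t,\Phi_t\rangle\big]\le(k'-k)\big(p^2+2p(H+\kappa r)\big),
$$

which proves the lemma. ∎

### A.3 Proof of Theorem 3.1

**Comparison with the auxiliary process.** By (3) and Lemma 3.1,

$$
\|\Pi(X_{t+1}-X_t)\|\le\frac{2B}{(1-\beta)t}. \tag{13}
$$

Feed the same momenta to the algorithm and to the auxiliary process. By (4), (8) and (13), their gradient points differ by at most $2B/((1-\beta)\gamma k)$.

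The relative entropy of their momentum laws up to time $2k$ is therefore at most $2\Lambda^2/((1-\beta)^2\gamma^2k)$. Since $T_*\ge(1+\Lambda)^2/\gamma^2$ in both cases, the total variation distance is at most $(1-\beta)^{-1}\sqrt{T_*/k}$.

For $k<k'\le2k$, the sum in Lemma A.1 has norm at most $pk$. So for the actual algorithm,

$$
\mathbb E\Big\|\sum_{k<t\le k'}\Pi U_t\Big\|\le\frac{Cp\sqrt{kT_*}}{1-\beta}.
$$

Sum this over the blocks $k=t_0,2t_0,4t_0,\dots$, and use $Y_s=-U_s/\lambda+(Z_s-Z_{s+1})/(\eta\lambda)$. This gives

$$
\mathbb E\Big\|\sum_{t_0<s\le t}\Pi Y_s\Big\|\le\frac{CR\sqrt{tT_*}}{1-\beta}+\frac{4B}\gamma\le CB\sqrt{tT_*}. \tag{14}
$$

**From $Y$ to $X$.** By (3), $X_s=(1-a_s)X_{s-1}+a_sY_s$, where $a_s=1/(1+(1-\beta)(s-1))$. Since $a_s\ge1/s$, the weight of $W_0$ in $X_t$ is at most $t_0/t$.

For $s>t_0$, the weights $w_s$ of $Y_s$ in $X_t$ satisfy

$$
\frac{w_s}{w_{s+1}}=\frac{(1-\beta)s}{1+(1-\beta)(s-1)}\le1,\qquad w_t\le\frac1{(1-\beta)t}.
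$$

Summation by parts and (14) give the stated bound on $\mathbb E\|\Pi X_t\|$.

**Almost sure convergence.** The bound is summable along $t=\lceil(1+\varepsilon)^i\rceil$, so $\Pi X_t\to0$ almost surely along that sequence. By (13), $\limsup_t\|\Pi X_t\|\le2B\varepsilon/(1-\beta)$. Let $\varepsilon\downarrow0$ along a countable sequence. ∎

## B Weight Decay at $Z$

### B.1 Mean directions and block averages

Let $\mathcal F_t$ be generated by the losses and the noise up to time $t$. Put $\nu=\lceil C_0\log(1/\eta)\rceil$, with $C_0$ large.

**Lemma B.1 (Mean direction).** The map $\Psi$ exists and is $C^2$. If $s-2\nu\ge\max\{t_0,1/\eta\}$, then

$$
\big\|\mathbb E[U_s-\Psi(Y_s)\mid\mathcal F_{s-2\nu}]\big\|\le C\eta\nu^{3/2}+C\eta\|M_{s-2\nu}\|.
$$

*Proof.* Let $\mathcal U^{(k)}$ be the direction computed from the last $k$ momenta, with the second-moment buffer reset. Uniformly over inputs, $\|U_s-\mathcal U^{(k)}\|\le C\theta^k$ for some $\theta<1$. For the polar update this is trivial. For NorMuon, the buffer lies in $[0,1]$ and forgets geometrically, and both normalizing denominators are bounded below whenever the momentum is nonzero.

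Hold the gradient point at $y$, and consider $k$ consecutive stationary momenta. Given the losses, they are jointly Gaussian. Their covariance does not depend on $y$ and is at least $\varsigma^2(1+\mu)^{-2}I$. The first two $y$-derivatives of their mean are $O(\sqrt k)$.

Differentiating the density shows that the expectation of any bounded function $\phi$ of these momenta has $C^2$ norm at most $Ck\sup\|\phi\|$ on bounded sets. Apply this to $\mathcal U^{(k+1)}-\mathcal U^{(k)}$ and sum over $k$. Thus $\Psi=\lim_k\mathbb E\,\mathcal U^{(k)}$ is $C^2$.

For $t\ge1/\eta$ we have $\|Y_{t+1}-Y_t\|\le C\eta$. Freezing the gradient point at $y=Y_{s-2\nu+1}$ for $2\nu$ steps therefore costs relative entropy $C\eta^2\nu^3$, and total variation $C\eta\nu^{3/2}$.

After $\nu$ steps, the frozen momentum chain is within total variation $C\mu^\nu(1+\|M_{s-2\nu}\|)$ of stationarity, because the initial value only shifts a Gaussian mean. The next $\nu$ momenta determine $U_s$ up to $C\theta^\nu$. Finally, $\|\Psi(Y_s)-\Psi(y)\|\le C\eta\nu$. Adding these errors proves the bound. ∎

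Let $\varphi^x$ denote the flow of $v_x$. Under Assumption 4.1, the implicit function theorem makes $z(\cdot)$ Lipschitz, and linearization gives locally uniform exponential stability. Global attraction and compactness give a uniform time to enter the stable neighborhood. Hence there is $\tau_0$ such that

$$
\|\varphi^x_\tau(z)-z(x)\|\le\tfrac12\|z-z(x)\|\qquad(x,z\in\mathcal K,\ \tau\ge\tau_0). \tag{15}
$$

Put $m=\lceil\tau_0/(\eta\lambda)\rceil$.

**Lemma B.2 (Block average).** Let $\eta$ be small and $n=\lceil\sqrt t\rceil$. There is a threshold $t_\eta$ such that, for $t\ge\max\{t_0,t_\eta\}$ and on the event $\{\|M_{t-1}\|\le t\}$,

$$
\Big\|\mathbb E\Big[\frac1n\sum_{s=t+1}^{t+n}Z_s\Bigm|\mathcal F_{t-1}\Big]-z(X_t)\Big\|\le C\eta\nu^{3/2}.
$$

*Proof.* Work conditionally on $\mathcal F_{t-1}$, and put $x=X_t$. Write

$$
Z_{s+1}=Z_s+\eta\lambda\big(v_x(Z_s)+\zeta_s\big),\qquad\zeta_s=\frac{\Psi(\beta x+(1-\beta)Z_s)-U_s}\lambda. \tag{16}
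$$

For large $t$, the iterate $X$ moves by at most $Cn/t\le\eta$ in the block. Also $\|M_{s-2\nu}\|_{L^2}\le C$ once $s\ge t+t^{1/4}$. For such $s$, Lemma B.1 gives

$$
\big\|\mathbb E[\zeta_s\mid\mathcal F_{s-2\nu}]\big\|_{L^2}\le C\eta\nu^{3/2}.
$$

The centered variables $\zeta_s-\mathbb E[\zeta_s\mid\mathcal F_{s-2\nu}]$ are bounded, and orthogonal at lags of at least $2\nu$. A sum of at most $m$ consecutive terms $\eta\lambda\zeta_s$ therefore has $L^2$ norm at most $C\sqrt{\eta\nu}$. The discrete Grönwall inequality and (15) give

$$
\|Z_{s+m}-z(x)\|_{L^2}\le\tfrac12\|Z_s-z(x)\|_{L^2}+C\sqrt{\eta\nu}.
$$

Consequently $\mathbb E\|Z_s-z(x)\|^2\le C\eta\nu$ for $t+2t^{1/4}\le s\le t+n$, if $t$ is large.

Average (16) over these times. The increments of $Z$ telescope, so the average of $\mathbb Ev_x(Z_s)$ is $O(\eta\nu^{3/2}+1/(\eta n))$. Moreover,

$$
v_x(z)=Dv_x(z(x))\,(z-z(x))+O(\|z-z(x)\|^2),
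$$

and the Jacobian has a uniformly bounded inverse. So the average of $\mathbb EZ_s-z(x)$ is $O(\eta\nu^{3/2})$ for large $t$. The discarded times contribute $O(t^{-1/4})$. ∎

### B.2 Proof of Theorem 4.1

Choose $\delta$ to dominate the bound in Lemma B.2. Let $s_0=\max\{t_0,t_\eta\}$ and $s_{i+1}=s_i+\lceil\sqrt{s_i}\rceil$. Put $x_i=X_{s_i}$ and $\alpha_i=1-s_i/s_{i+1}$. If $\bar Z_i$ is the block average, then exactly

$$
x_{i+1}=x_i+\alpha_i(\bar Z_i-x_i).
$$

We have $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2\le Cs_0^{-1/2}$. Within block $i$, $X$ moves by $O(\alpha_i)$.

Let $g=\langle\nabla V,u\rangle+\delta\|\nabla V\|$. Taylor's formula and Lemma B.2 give

$$
V(x_{i+1})\le V(x_i)+\alpha_ig(x_i)+\vartheta_i. \tag{17}
$$

Here $\vartheta_i$ is a martingale difference of size $O(\alpha_i)$, plus $C\alpha_i^2$, plus $C\alpha_i\mathbf 1\{\|M_{s_i-1}\|>s_i\}$. The last event has probability $O(s_i^{-2})$.

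Hence $\sum_i\vartheta_i$ converges almost surely. By Doob's inequality, the probability that some partial sum exceeds a fixed positive number in absolute value is $O(s_0^{-1/2})$.

By compactness, $g$ is bounded away from zero on the band in (6). An upcrossing of a fixed subinterval of $(a,a')$ therefore requires a fixed increase in the partial sums of $\vartheta_i$. So there are only finitely many such upcrossings. Also, $V(x_i)$ cannot stay in the band forever, since $\sum_i\alpha_i=\infty$. This proves part 1.

If $t_0\ge t_\eta$ and $V(W_0)\le a$, the same argument bounds the probability of ever reaching $(a+a')/2$ by $C't_0^{-1/2}$. Together with part 1, this proves part 2. Smaller $t_0$ is covered by enlarging $C'$. ∎

### B.3 Proof of Theorem 4.2

**The regularizer.** The stationary momentum at $y$ is Gaussian with mean $\nabla f(y)$ and covariance $\sigma^2\frac{1-\mu}{1+\mu}I$. The polar factor is almost everywhere the gradient of the nuclear norm, so $\Psi=\nabla\psi\circ\nabla f$.

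A norm is Lipschitz and is not affine on any line. Its Gaussian smoothing therefore has a bounded, positive definite Hessian. Also $0\le\psi-\|\cdot\|_*\le\psi(0)$. Hence $\nabla\psi$ is a diffeomorphism onto the open unit spectral ball, $0\le h\le\psi(0)/\lambda$, and

$$
\nabla^2h\succeq\frac\lambda KI,\qquad\nabla h\big(-\Psi(y)/\lambda\big)=-\nabla f(y). \tag{18}
$$

In particular, the critical set of $F$ is $\mathcal E$.

To work on all of $\mathcal K$, add to $\psi$ a smooth, convex, superlinear function that vanishes on a large ball. Call the resulting regularizer $\hat h$. It is smooth everywhere and strongly convex on $\mathcal K$. We choose the ball so that $\hat h=h$ near $-\Psi(\mathcal K)/\lambda$ and near $W_0$.

By (18), $b(w)$ is a feasible strict descent direction for $f+\hat h$ at every $w\in\mathcal K\setminus\mathcal E$. Thus $\min_{\mathcal K}(f+\hat h)=\min_{\mathcal E}F$. Since $W_0$ could be any point of $\Omega$, this value is $F^\star$. None of this uses the curvature condition.

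**Anchoring.** For $x\in\mathcal K$, let

$$
H_x(z)=f(\beta x+(1-\beta)z)+(1-\beta)h(z).
$$

The curvature condition makes its Hessian positive definite on $\Omega$. The flow of $v_x$ approaches the convex hull of $-\Psi(\mathcal K)/\lambda$, a compact subset of $\Omega$. Once it is inside $\Omega$, (18) gives

$$
\frac d{d\tau}H_x(z)\le-(1-\beta)\frac\lambda K\|v_x(z)\|^2 .
$$

So the flow converges to the unique minimizer $z(x)$ of $H_x$. The Jacobian there is

$$
-(\nabla^2h)^{-1}\big(\nabla^2h+(1-\beta)\nabla^2f\big). \tag{19}
$$

This is minus a product of two positive definite matrices, so its eigenvalues are negative. Assumption 4.1 holds.

**A Lyapunov function.** Put $V(x)=H_x(z(x))+\beta\hat h(x)$. The envelope theorem and (18) give $\nabla V(x)=\beta\big(\nabla\hat h(x)-\nabla\hat h(z(x))\big)$. By smoothness and strong convexity of $\hat h$,

$$
\langle\nabla V,u\rangle\le-c\|u\|^2,\qquad\|\nabla V\|\le C\|u\|,\qquad V(x)\ge(f+\hat h)(y(x))+c\|u(x)\|^2. \tag{20}
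$$

Taking $z=x$ in $H_x$ shows that $V\le F$ near $\mathcal E$ and at $W_0$, with equality on $\mathcal E$. By Sard's theorem, the compact set $V(\mathcal E)=F(\mathcal E)$ has measure zero. By (20), any closed band disjoint from this set satisfies (6) when $\eta$ is small.

**Part 1.** Where $\operatorname{dist}(x,\mathcal E)\ge\varepsilon/2$, (20) gives $g\le-c_\varepsilon<0$ for all small $\eta$. Steps have size $O(\alpha_i)$. So by (17), every sufficiently late visit to distance at least $\varepsilon$ is followed by a decrease of $V$ by some $\varepsilon'>0$ independent of $\eta$.

Choose finitely many bands disjoint from $V(\mathcal E)$, so that every interval of length $\varepsilon'/2$ in $V(\mathcal K)$ contains one in its interior. For small $\eta$, Theorem 4.1(1) gives

$$
\limsup_tV(X_t)-\liminf_tV(X_t)\le\varepsilon'/2 .
$$

Hence there are only finitely many such visits.

**Part 2.** Apply Theorem 4.1(2) to a band inside $(F(W_0),F(W_0)+\varepsilon/2)$ that avoids $V(\mathcal E)$. By part 1 with a smaller tolerance, $X_t$ eventually lies where $F\le V+\varepsilon/2$.

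**Part 3.** If $V(x)\le a'$ and $\|u(x)\|$ is small, compactness places $x$ near $\arg\min F$. Since $\nabla f(y(x))+\nabla h(z(x))=0$, we have $\|\nabla F(x)\|\le C\|u(x)\|$ there. Thus

$$
V(x)-F^\star\le F(x)-F^\star\le C\|u(x)\|^2. \tag{21}
$$

By (20) and (21), the band $[F^\star+C_1\delta^2,a']$ satisfies (6) for a large constant $C_1$. Apply Theorem 4.1(2) to the part of this band above $V(W_0)$, and Theorem 4.1(1) to the whole band. With the stated probability, $\limsup_tV(X_t)\le F^\star+C_1\delta^2$.

The last inequality in (20) then gives $\limsup_t\|u(X_t)\|\le C\delta$. Applying (21) finishes the proof. ∎

### B.4 Proof of Theorem 4.3

We may assume $\varepsilon$ is small. On $\mathcal M$,

$$
\nabla^2h+(1-\beta)\nabla^2f=\beta\nabla^2h+(1-\beta)\nabla^2F\succ0 .
$$

By (19) and the implicit function theorem, for $x$ in the closed $\varepsilon$-neighborhood $\mathcal M_\varepsilon$, the field $v_x$ has a unique zero $z(x)$ near $x$. It depends smoothly on $x$, and (15) holds on a ball of fixed radius around it.

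Define $V$ from this zero as in B.3, with $\hat h=h$. Then (20) holds on $\mathcal M_\varepsilon$. So $V$ equals $F(\mathcal M)$ on $\mathcal M$ and is larger elsewhere. Choose

$$
F(\mathcal M)<a<a'<\min_{\operatorname{dist}(x,\mathcal M)=\varepsilon}V(x).
$$

**Concentration.** Fix $\varepsilon_1>0$. Consider the event that

$$
\Big\|\eta\sum_{i=s}^{s+j-1}\big(U_i-\Psi(Y_i)\big)\Big\|\le\varepsilon_1\qquad\text{for all }t_0\le s\le t_0+T\text{ and }j\le m. \tag{22}
$$

The first $2\nu$ steps of the run contribute $O(\eta\nu)$. Each $M_i$ is a bounded term plus a Gaussian, so $\mathbb P(\|M_i\|>\eta^{-1/2})\le e^{-c/\eta}$. Outside these events, the conditional means in Lemma B.1 contribute $O(\sqrt\eta)$.

Split the centered terms into $2\nu$ residue classes. Each class is a martingale difference sequence with $O(1/(\eta\nu))$ bounded terms. By Azuma's inequality, applied coordinatewise, its sum exceeds $\varepsilon_1/(4\eta\nu)$ with probability at most $Ce^{-c/(\eta\nu)}$. After a union bound and a decrease of $c$, (22) fails with probability at most $Te^{-c/(\eta\nu)}$.

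**Confinement.** Assume (22). If $t_0\ge C/\eta$ with $C$ large, then $X$ moves by at most $\varepsilon_1$ in any $m$ steps. As long as $X$ remains in $\mathcal M_\varepsilon$ and $Z_s$ is in the ball where (15) holds, Grönwall's inequality gives

$$
\|Z_{s+m}-z(X_{s+m})\|\le\tfrac12\|Z_s-z(X_s)\|+C_2(\varepsilon_1+\eta),
$$

with $C_2$ independent of $\varepsilon_1$. For $W_0$ close to $\mathcal M$, the initial error is at most $\varepsilon_1$ and $V(W_0)<a$. By induction, and Grönwall's inequality within each window, the error stays $O(\varepsilon_1+\eta)$ until $X$ exits. Therefore

$$
X_{t+1}-X_t=\frac{u(X_t)+O(\varepsilon_1+\eta)}{t+1}.
$$

On $\{a\le V\le a'\}$, the norm of $u$ is bounded below. For small $\varepsilon_1$ and $\eta$, (20) shows that every step taken in this band decreases $V$. Steps have size $O(1/t_0)$, so $X_t$ cannot jump over the band. It therefore stays in $\mathcal M_\varepsilon$ until time $t_0+T$. ∎
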